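# Boundary arcs and chattering in the state constrained optimal control of a fractional diffusion equation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fractional differential equation; Optimal control; State constraint; Lagrange multiplier; Chattering

**Abstract.** We study the times at which a state constraint is active in the quadratic optimal control of a diffusion equation with a Riemann–Liouville derivative of order $0<\alpha\le1$. The control acts in a subregion, and the state is bounded at one point away from it. We assume a geometric condition that holds, for example, for a convex subregion compactly contained in a convex domain. For data analytic in time, we prove that the constraint switches on and off infinitely often near every interior endpoint of every boundary arc. For $\alpha<1$, we prove that boundary arcs do occur when the analytic data are constant or slowly varying, the horizon $T$ is long, and the unconstrained steady optimum violates the bound. For the heat equation, the same hypotheses force the active set to have at least $e^{cT}$ components.

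## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set of class $\mathcal C^2$. Let $\omega\subset\Omega$ be open and nonempty, and let $x_0\in\Omega\setminus\overline\omega$. With $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$, consider

$$
\begin{cases}D^\alpha_{RL}y-\Delta y=1_\omega v&\text{in }Q,\\ y=0&\text{on }\Sigma,\\ I^{1-\alpha}y(0^+)=0&\text{in }\Omega,\end{cases}\tag{1}
$$

where $0<\alpha\le1$ and $v\in L^2(\omega\times(0,T))$. For $\alpha<1$ this equation describes diffusion in media with memory [1]. A natural requirement is that the state stay below a given level at a place $x_0$ where the control cannot act.

For ordinary differential equations, optimal trajectories under a state constraint are usually found by joining free arcs to boundary arcs, along which the constraint is active (see Hartl et al. [2]). The junctions depend on the order of the constraint, which is the number of differentiations needed to make the control appear. Jacobson et al. [3] found an obstruction to ordinary junctions at odd orders greater than one. Robbins [4] gave a third order example in which a boundary arc is reached after infinitely many contacts in finite time. This behavior is called chattering. Wang et al. [5] recently studied it for chains of integrators.

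For parabolic equations, Casas [6] derived optimality conditions with measure multipliers. Christof and Vexler [7] improved the regularity of multipliers and adjoint states for distributed controls under a compatibility condition. Betts and Campbell [8] observed that discretizing a heat control problem in space produces constraints whose order grows with the number of grid points. In the limit, a constraint imposed away from the control has infinite order, and the junction theory of [2–4] does not apply.

In the fractional case, Mophou [9] treated the problem without state constraints. Mophou and N'Guérékata [10] added convex state constraints and obtained a multiplier and a decoupled optimality system under a Slater type condition. Their result does not describe where the multiplier is supported. It is not even clear that an optimal state can reach a bound of infinite order and remain on it, especially since fractional systems cannot be driven to rest [11].

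In this paper we address these questions for the problem

$$
\min\ \frac12\|y-z_d\|^2_{L^2(Q)}+\frac N2\|v\|^2_{L^2(\omega\times(0,T))}\quad\text{subject to (1) and }\ y(x_0,t)\le\psi(t)\ \text{ on }[0,T].\tag{2}
$$

Here $N>0$, $z_d\in L^2(Q)$, and $\psi$ is continuous and positive. For $n\le3$ this is an instance of the problem in [10]. The *active set* is the set of times at which the optimal state satisfies $y(x_0,t)=\psi(t)$. A *boundary arc* is a connected component of this set with nonempty interior.

Put $d=\operatorname{dist}(x_0,\omega)$ and $V(\varepsilon)=|\omega\cap B(x_0,d+\varepsilon)|$. We assume throughout:

- **(H1)** Every shortest segment from $x_0$ to $\overline\omega$ lies in $\Omega$.
- **(H2)** There is $C>0$ such that $V(2\varepsilon)\le CV(\varepsilon)$ for all $\varepsilon>0$.

Condition (H1) holds if $\Omega$ is convex and $\overline\omega\subset\Omega$. Condition (H2) holds if $\omega$ is convex, by a homothety of ratio $1/2$ about the point of $\overline\omega$ nearest to $x_0$. It therefore also holds for finite unions of convex sets.

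Our first result (Theorem 3.2) assumes that $\psi$ and $t\mapsto z_d(t)\in L^2(\Omega)$ are real analytic on $(0,T)$. It states that **every endpoint in $(0,T)$ of every boundary arc is a chattering point**. No genericity assumption is needed.

Our second result shows that boundary arcs exist. We take

$$
z_d(t)=Z(t/T),\qquad\psi(t)=\Psi(t/T),\tag{3}
$$

where $Z:[0,1]\to L^2(\Omega)$ and $\Psi:[0,1]\to(0,\infty)$ are continuous, and real analytic on $(0,1)$. Constant data are included. Let $Y(s)$ be the value at $x_0$ of the optimal state of the unconstrained steady problem

$$
\min\Big\{\tfrac12\|y-Z(s)\|^2_{L^2(\Omega)}+\tfrac N2\|u\|^2_{L^2(\omega)}:\ -\Delta y=1_\omega u,\ y\in H^1_0(\Omega)\Big\}.
$$

If $\alpha<1$ and $Y>\Psi$ on an interval $[s_1,s_2]\subset(0,1)$, then **for all large $T$ the constraint is active on the whole of $[s_1T,s_2T]$** (Theorem 3.7). Chattering therefore occurs for all such data. For $\alpha=1$, the same assumptions give at least $e^{cT}$ components of the active set (Theorem 3.8). To our knowledge these results are new, both for fractional diffusion and for the heat equation.

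The first result comes from a symmetry of the correlation between the multiplier and the slack $\psi-y(x_0,\cdot)$. The second is related to the energy methods for compact support of Bernis [12], which concern local operators of finite order. Our operator is nonlocal and of infinite order. We treat it with exponential weights of Agmon type [13], applied at frequencies $R$ that double at each step. Each step uses a time interval of length comparable to $R^{\alpha-1}$, and these lengths are summable when $\alpha<1$.

Section 2 contains the notation and the estimates on transfer functions. Section 3 derives the optimality system and proves the theorems. Section 4 discusses the hypotheses and the remaining questions.

## 2. Preliminaries

We set $\nu=\alpha/2$. The letters $C,c$ denote positive constants independent of $T$ and of the parameter $R$ used below. We write $\hat u(\tau)=\int e^{-i\tau t}u(t)\,dt$, and $b(D)u$ is the inverse Fourier transform of $b\hat u$.

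**Definition 2.1.** For $\beta>0$, let $I^\beta f(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}f(s)\,ds$, and let $I^0f=f$. The Riemann–Liouville derivative is $D^\alpha_{RL}f=\frac d{dt}I^{1-\alpha}f$.

**Definition 2.2.** For $0<\theta\le1/2$, let $\Lambda_\theta=\{\tau\in\mathbb C:|\operatorname{Im}\tau|<\theta|\operatorname{Re}\tau|\}$. A *symbol* is a function $b$ on $\Lambda_\theta\cup\{0\}$, with values in the bounded operators between two Hilbert spaces, which is holomorphic in $\Lambda_\theta$ and satisfies

$$
\|b(\tau)-b(0)\|\le C|\tau|^\nu e^{C|\tau|^\nu}.\tag{4}
$$

Products of symbols are symbols. Part (i) of the next lemma is a simple case of analytic pseudolocality for operators of infinite order (see [14]).

**Lemma 2.3.** *Let $b$ be a symbol.*

*(i) Suppose that $\hat u$ and $b\hat u$ belong to $L^2+L^\infty$. If $u$ is real analytic near $t_0$, then so is $b(D)u$.*

*(ii) Let $u\in L^p$ with $p\in\{1,2\}$. Let $\phi$ be a continuous scalar function whose support is compact and at distance at least $L\ge1$ from that of $u$. If $b\hat u\overline{\hat\phi}$ is integrable, then*

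$$
\Big\|\int b\,\hat u\,\overline{\hat\phi}\,d\tau\Big\|\le CL^{-\nu-1/p}\|u\|_{L^p}\|\phi\|_{L^1}.
$$

*(iii) If $b$ is integrable on $\mathbb R$, then so is its inverse Fourier transform.*

**Proof.** (i) The functions $u_\pm(z)=\frac1{2\pi}\int_{\pm\tau>0}e^{i\tau z}\hat u(\tau)\,d\tau$ are holomorphic for $\pm\operatorname{Im}z>0$, and $u$ is the sum of their boundary values. By Painlevé's theorem for distributional boundary values [15, Section 3.1], $u$ is analytic near $t_0$ if and only if both extend holomorphically across $t_0$.

Let $\varkappa(z)=\frac1{2\pi}\int_0^\infty e^{i\tau z}b(\tau)\,d\tau$. Rotating the ray of integration extends $\varkappa$ to $\{\operatorname{Im}z>-\frac\theta2|\operatorname{Re}z|\}$, where it is $O(1/|z|)$ at infinity. For $\operatorname{Im}z>\varepsilon>0$, Plancherel's theorem gives

$$
(b(D)u)_+(z)=\int_{\operatorname{Im}s=\varepsilon}\varkappa(z-s)u_+(s)\,ds.
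$$

For small $\varepsilon$ we may deform the contour into the graph $\operatorname{Im}s=\min\{\varepsilon,\frac\theta2|\operatorname{Re}s-t_0|-\varepsilon\}$. The integral is then holomorphic for $z$ above this graph, and in particular near $t_0$. The same argument applies to $(b(D)u)_-$.

(ii), (iii) For $0<\varepsilon\le1$, let $k_\varepsilon$ be the inverse transform of $be^{-\varepsilon|\tau|}$. The constant $b(0)$ contributes a Poisson kernel. For $b-b(0)$, rotate both half-lines to the side where $e^{i\tau t}$ decays. For $|t|\ge1$ we obtain

$$
\|k_\varepsilon(t)\|\le Ct^{-2}+C\int_0^\infty\sigma^\nu e^{C\sigma^\nu-c\sigma|t|}d\sigma\le C|t|^{-1-\nu}.
$$

Both statements follow on letting $\varepsilon\to0$, using Hölder's inequality for (ii). □

Let $A=-\Delta$ with Dirichlet conditions. Let $G_\zeta$ be the Green function of $\zeta^2+A$ with pole $x_0$, and put $\zeta(\tau)=(i\tau)^\nu$ with the principal branch. Writing $f\cdot g=\int_\omega fg\,dx$, without conjugation, we define

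$$
\begin{gathered}
S(\tau)=(\zeta(\tau)^2+A)^{-1}1_\omega,\qquad S^\sharp(\tau)=1_\omega(\zeta(-\tau)^2+A)^{-1},\qquad H=N+S^\sharp S,\\
\gamma(\tau)=G_{\zeta(\tau)}|_\omega\in L^2(\omega),\qquad\kappa(\tau)=\gamma(\tau)\cdot H(\tau)^{-1}\gamma(-\tau),\qquad a=1/\kappa.
\end{gathered}\tag{5}
$$

**Lemma 2.4.** *For small $\theta$, the functions $S,S^\sharp,H^{-1},\gamma,\kappa$ are bounded symbols, and $a$ is an even symbol. Moreover,*

$$
0<c\|\gamma(\tau)\|^2\le\kappa(\tau)\le Ce^{-c|\tau|^\nu}\qquad(\tau\in\mathbb R),\tag{6}
$$

$$
|a'(\tau)|\le C|\tau|^{\nu-1}|a(\tau)|\qquad(\tau\in\Lambda_\theta).\tag{7}
$$

**Proof.** *Step 1: bounded frequencies.* The resolvent and $G_\zeta|_\omega$ are holomorphic in $\zeta^2$ outside the spectrum of $-A$. For real $\tau$ we have $S^\sharp=S^*$, $N\le H\le C$ and $\gamma(-\tau)=\overline{\gamma(\tau)}$. Hence $\kappa$ is comparable to $\|\gamma\|^2$ on $\mathbb R$. It is even because $H(-\tau)$ is the transpose of $H(\tau)$.

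We claim that $\gamma(\tau)\ne0$ for real $\tau$. For $n\ge2$ this follows from the analyticity of $G_\zeta$ in the connected set $\Omega\setminus\{x_0\}$. For $n=1$, if $G_\zeta$ vanished on one side of $x_0$, it would be a Dirichlet eigenfunction on the other side. This is impossible because $-\zeta^2\notin(0,\infty)$.

On $\Lambda_{1/2}$ we have $|\arg\zeta|\le\pi/3$, and $H(\tau)\to N$ as $|\tau|\to\infty$. By compactness, $H^{-1}$ is bounded on $\Lambda_\theta$ for small $\theta$. Likewise, given any disc, $\kappa$ has no zero in its intersection with $\overline{\Lambda_\theta}$ once $\theta$ is small.

*Step 2: the Green function.* We have $(\zeta^2+A)^{-1}=\zeta^{-1}\int_0^\infty e^{-\zeta s}\cos(s\sqrt A)\,ds$. As in [16], finite propagation speed gives, for measurable $F\subset\Omega$,

$$
\|1_\omega(\zeta^2+A)^{-1}1_F\|\le(|\zeta|\operatorname{Re}\zeta)^{-1}e^{-\operatorname{dist}(F,\omega)\operatorname{Re}\zeta}.\tag{8}
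$$

Put $r=|x-x_0|$. By (H1), the set $\{x\in\overline\Omega:r+\operatorname{dist}(x,\omega)\le d+\varepsilon\}$ is compact in $\Omega$ for some $\varepsilon>0$. Take $\beta\in C_c^\infty(\Omega)$ equal to $1$ near it. If $G^0_\zeta$ is the fundamental solution in $\mathbb R^n$, then

$$
G_\zeta=\beta G^0_\zeta+(\zeta^2+A)^{-1}[\Delta,\beta]G^0_\zeta.
$$

Split the support of $\nabla\beta$ into finitely many sets of diameter at most $\varepsilon/2$ and apply (8) to each. For $|\zeta|\ge1$ and $|\arg\zeta|\le\pi/3$, this gives

$$
\|G_\zeta-G^0_\zeta\|_{L^2(\omega)}\le C|\zeta|^Ce^{-(d+\varepsilon/2)\operatorname{Re}\zeta}.
$$

On the other hand, $\|e^{-\zeta r}\|_{L^2(\omega)}\ge ce^{-(d+\varepsilon/4)\operatorname{Re}\zeta}$. The Bessel asymptotics of $G^0_\zeta$ now yield, as $|\zeta|\to\infty$ in this sector,

$$
G_\zeta|_\omega=c_n\zeta^{\frac{n-3}2}\Big(r^{\frac{1-n}2}e^{-\zeta r}+o\big(\|e^{-\zeta r}\|_{L^2(\omega)}\big)\Big)\quad\text{in }L^2(\omega),\tag{9}
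$$

with $c_n>0$. Together with Step 1, this proves (6).

*Step 3: large frequencies.* By (H2), $V(s\varepsilon)\le Cs^CV(\varepsilon)$ for $s\ge1$. Hence, for $\sigma>0$,

$$
cV(1/\sigma)\le\int_\omega e^{-\sigma(r-d)}dx\le\int_\omega\big(1+\sigma(r-d)\big)e^{-\sigma(r-d)}dx\le CV(1/\sigma).\tag{10}
$$

Let $\tau\in\Lambda_\theta$ with $\operatorname{Re}\tau>0$, and put $\xi=\zeta(\tau)+\zeta(-\tau)=2\cos(\pi\nu/2)\tau^\nu$. From (9), (10) and $H\to N$,

$$
\kappa(\tau)=\frac{c_n^2}N\tau^{\nu(n-3)}e^{-d\xi}\Big[\int_\omega r^{1-n}e^{-\xi(r-d)}dx+o\big(V(|\tau|^{-\nu})\big)\Big].
$$

By (10), replacing $\xi$ by $\operatorname{Re}\xi$ in the integral produces a relative error $O(\theta)$. So, for small $\theta$ and large $|\tau|$, the bracket has positive real part and modulus comparable to $V(|\tau|^{-\nu})$. Its logarithm is therefore $O(\log|\tau|)$.

Combining this with Step 1, we find that $\kappa$ has no zero in $\Lambda_\theta$ and that $|\log\kappa(\tau)-\log\kappa(0)|\le C|\tau|^\nu$ there. Thus $a$ is a symbol, and Cauchy's inequality gives (7) after decreasing $\theta$. □

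Extend $v$ by zero outside $(0,T)$. The Laplace transform shows that the solution of (1) is the restriction of $y=S(D)v$. By (8) and interior elliptic regularity, $y$ is smooth near $x=x_0$, and

$$
y(x_0,t)=\int k(t-s)\cdot v(s)\,ds,\qquad\hat k=\gamma.
$$

The kernel $k$ is smooth and bounded by (6), and integrable by Lemma 2.3(iii). Since $S$ and $\gamma$ are bounded and holomorphic for $\operatorname{Im}\tau<0$, the operator $S(D)$ is causal and $k(t)=0$ for $t\le0$.

Let $E$ be the Hilbert space of real functions $w\in L^2(\mathbb R)$ with $\int a|\hat w|^2<\infty$, with scalar product $\langle w,\phi\rangle_E=\frac1{2\pi}\int a\hat w\overline{\hat\phi}$. By (6), its elements are continuous and

$$
\|w\|_{L^2}+\|w\|_{L^\infty}+\|\hat w\|_{L^1}\le C\|w\|_E.\tag{11}
$$

Let $\mathcal G$ be the class of compactly supported functions with $|\phi^{(l)}|\le C_\phi^{l+1}l!^{3/2}$ for all $l$. It contains cutoff functions [15, Chapter 1]. The Fourier transform of each of its elements is $O(e^{-c|\xi|^{2/3}})$.

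**Lemma 2.5.** *Multiplication by a real function $F$ has norm at most $\int|\hat F(\xi)|e^{C|\xi|^\nu}d\xi$ on $E$. If $\eta\in\mathcal G$ is real and $T\ge1$, the operator $X$ of multiplication by $\eta(t/T)$ on $E$ satisfies $\|X-X^*\|\le C_\eta T^{-\nu}$. The real elements of $\mathcal G$ are dense in $E$.*

**Proof.** Let $b=\sqrt a$. By (7), $|b(\tau+\xi)/b(\tau)-1|\le e^{C|\xi|^\nu}-1$ for real $\tau,\xi$. Multiplication by $F$ on $E$ is unitarily equivalent to $b(D)Fb(D)^{-1}$ on $L^2$. In Fourier variables, $b(D)Fb(D)^{-1}-F$ has kernel

$$
\frac1{2\pi}\hat F(\tau-\tau')\Big(\frac{b(\tau)}{b(\tau')}-1\Big).\tag{12}
$$

Its norm is thus at most $\frac1{2\pi}\int|\hat F|(e^{C|\xi|^\nu}-1)\,d\xi$, which is $O(T^{-\nu})$ for $F=\eta(\cdot/T)$. This proves the first two claims. It also shows that $\eta(\cdot/T)w\to w$ in $E$ when $\eta(0)=1$. Convolution with a mollifier in $\mathcal G$ then gives density. □

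The function $a$ need not extend holomorphically to a wide strip, so exponential weights cannot be used with it directly. The next lemma provides a bounded modification of $a$ for which they can.

**Lemma 2.6.** *There exist $R_*\ge2$, $c_0\in(0,1]$ and even real functions $a_R$, $R\ge R_*$, with the following properties. Put*

$$
\langle w,\phi\rangle_R=\frac1{2\pi}\int a_R\hat w\overline{\hat\phi},\qquad\rho=c_0R^{1-\nu},\qquad\chi(t)=\frac1{\cosh\rho(t-t_*)},
$$

*where $t_*\in\mathbb R$ is arbitrary. Then, for all $w,\phi\in E$,*

$$
0\le a_R-a\le e^{CR^\nu}\quad\text{on }\mathbb R,\tag{13}
$$

$$
|\langle w,\chi\phi\rangle_R-\langle\chi w,\phi\rangle_R|\le\tfrac12\|\chi w\|_R\|\phi\|_R,\tag{14}
$$

$$
\big|\big((a_{2R}-a_R)(D)w\big)(t_*)\big|\le e^{CR^\nu}\|\chi w\|_E.\tag{15}
$$

**Proof.** Take a smooth even $\beta:\mathbb R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $\beta_R(\tau)=\beta(\operatorname{Re}\tau/R)$. Let $u_R$ be the convolution in $\mathbb C$ of $1/(\pi\tau)$ with the restriction of $a\,\bar\partial\beta_R$ to the strip $|\operatorname{Im}\tau|<\theta R$. Then $|u_R|\le Ce^{CR^\nu}$.

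Choose $C_1$ so that $M_R=e^{C_1R^\nu}$ satisfies $|u_R|\le M_R/4$ everywhere and $|a|\le M_R/4$ on $\Lambda_\theta\cap\{|\operatorname{Re}\tau|\le4R\}$. Define

$$
a_R=\beta_Ra-u_R+M_R.
$$

This function is holomorphic in the strip, even, and real on $\mathbb R$. On $\mathbb R$ we have $M_R/2\le a_R-a\le3M_R/2$, which gives (13). In the strip, $|a_{2R}-a_R|\le e^{CR^\nu}$.

For large $R$ we claim that

$$
|a_R'(\tau+i\sigma)|\le L\,a_R(\tau)\quad\text{for }\tau\in\mathbb R,\ |\sigma|\le R^{1-\nu},\qquad\text{where }L=CR^{\nu-1}.\tag{16}
$$

If $|\tau|\le3R$, Cauchy's inequality gives $|a_R'|\le CM_R/R$. If $|\tau|\ge3R$, then $a_R'=a'-u_R'$ with $|u_R'|\le CM_R/R$, while (7) gives $|a'(\tau+i\sigma)|\le CR^{\nu-1}a(\tau)$. This proves (16). Note that $L\rho=Cc_0$ can be made as small as we wish.

Assume $t_*=0$. Away from $\xi=0$, the Fourier transform of $\tanh\rho t$ has modulus $\pi/(\rho|\sinh(\pi\xi/2\rho)|)$. Apply (12) with $F=\tanh\rho t$ and $b=\sqrt{a_R}$. The last factor in (12) is bounded by $e^{L|\tau-\tau'|}-1$ and removes the principal value singularity. The resulting operator has norm $O(L\rho)$. For small $c_0$ we conclude that

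$$
\|\phi\tanh\rho t\|_R\le2\|\phi\|_R.
$$

By Lemma 2.5, it suffices to prove (14) and (15) for $w,\phi\in\mathcal G$. Put $u=\chi w$, so that $w=\frac12(e^{\rho t}+e^{-\rho t})u$. For $b=a_R$ or $b=a_{2R}-a_R$, a shift of contour gives

$$
\chi\,b(D)w=\frac12\sum_\pm(1\pm\tanh\rho t)\,b(D\mp i\rho)u.\tag{17}
$$

Take $b=a_R$ and integrate against $\phi$. By (16), $|a_R(\tau\mp i\rho)-a_R(\tau)|\le L\rho\,a_R(\tau)$. The left side of (14) is therefore at most $3L\rho\|u\|_R\|\phi\|_R$, and we choose $c_0$ with $L\rho\le1/6$. Finally, take $b=a_{2R}-a_R$ and evaluate (17) at $t=0$. With (11), this gives (15). □

## 3. Optimal control

We first reduce the optimality system to a scalar equation in time.

**Proposition 3.1.** *Problem (2) has a unique solution $v$. Extend it by zero, and put $y=S(D)v$ and $z=y(x_0,\cdot)$. There exist a finite measure $\mu\ge0$ supported in the active set, and functions $q_1,q_2\in L^2(\mathbb R;L^2(\omega))$ vanishing for $t>0$, such that on $\mathbb R$*

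$$
H(D)v+\gamma(-D)\mu=S^\sharp(D)e+q_1+q_2,\tag{18}
$$

$$
z+\kappa(D)\mu=P_1(D)e+P_2(D)(q_1+q_2).\tag{19}
$$

*Here $e=1_{(0,T)}z_d+1_{(T,\infty)}y$, and $P_2=\gamma\cdot H^{-1}$ and $P_1=P_2S^\sharp$ are bounded symbols. Moreover,*

$$
\|z\|_E^2+\|e\|_{L^2}^2+\|q_1\|^2_{L^2}+(\min\psi)\|q_2\|_{L^1}\le C\|z_d\|^2_{L^2(Q)}.\tag{20}
$$

**Proof.** The cost is continuous and strongly convex, and $v\mapsto z$ is bounded with values in $C[0,T]$. The control $v=0$ satisfies the constraint strictly. Hence there is a unique solution. The Lagrange multiplier theorem for convex problems with a strictly feasible point [17, Section 8.3] gives a measure $\mu\ge0$, supported in the active set, with

$$
Nv+q=0\ \text{ on }(0,T),\qquad q=S^\sharp(D)\big(1_{(0,T)}(y-z_d)\big)+\gamma(-D)\mu.
$$

By causality, $q=0$ for $t>T$ and $y=0$ for $t<0$. Let $q_1,q_2$ be the two terms of $q$, each multiplied by $1_{(-\infty,0)}$. Then $Nv+q=q_1+q_2$ on $\mathbb R$, which is (18). Applying $P_2(D)$ gives (19).

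Testing $Nv+q=0$ with $v$, we obtain

$$
N\|v\|^2_{L^2}+\int\psi\,d\mu=\int_Qy(z_d-y)\,dx\,dt\le\tfrac14\|z_d\|^2_{L^2(Q)}.
$$

Now (20) follows, since $S$ is bounded, $k\in L^1$, and $\|z\|_E\le C\|v\|_{L^2}$ by (6). □

Since $z(0)=0<\psi(0)$, the left endpoint of any boundary arc lies in $(0,T)$.

**Theorem 3.2.** *Let $0<\alpha\le1$ and assume (H1) and (H2). Suppose that $\psi$ and $z_d:(0,T)\to L^2(\Omega)$ are real analytic on $(0,T)$. Let $t_0\in(0,T)$ be an endpoint of a boundary arc. Then there is a strictly monotone sequence $t_j\to t_0$, outside the arc, such that*

$$
y(x_0,t_{2j-1})<\psi(t_{2j-1}),\qquad y(x_0,t_{2j})=\psi(t_{2j}),\qquad t_{2j}\in\operatorname{supp}\mu\qquad(j\ge1).
$$

*The optimal control belongs to $C^\infty((0,T);L^2(\omega))$, but it fails to be analytic at infinitely many times accumulating at $t_0$.*

**Proof.** Put $w=\psi-z\ge0$. By (19) and Lemma 2.3(i),

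$$
w=\kappa(D)\mu+g\quad\text{on }(0,T),\qquad g\text{ real analytic}.\tag{21}
$$

The function $w$ is smooth on $(0,T)$. Applying Lemma 2.3(i) to $\kappa$ and to $a$, we see that $w$ is analytic near a point if and only if $\mu$ has an analytic density near that point.

The argument below is symmetric under time reversal, so we assume that the arc lies to the left of $t_0$. Then $w$ does not vanish identically on any interval $(t_0,t_0+\varepsilon)$. We must show that $\mu$ charges every such interval.

Suppose not. Then, for some small $\delta>0$,

$$
w=0\ \text{ on }[t_0-2\delta,t_0],\qquad\mu((t_0,t_0+2\delta))=0.
$$

On $(t_0-2\delta,t_0)$ the measure $\mu$ has an analytic density $\varrho$. Also $t_0\in\operatorname{supp}\mu$, since otherwise $w$ would be analytic, and hence zero, near $t_0$.

Put $s_0=t_0-\delta$, $\mu_1=\mu|_{(s_0,t_0]}$ and $\mu_2=\mu-\mu_1$. Consider

$$
\Phi(h)=\int w(t+h)\,d\mu_1(t),\qquad|h|<\delta.
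$$

This function is smooth and vanishes for $h\le0$. Hence all its derivatives vanish at $0$.

We claim that $\Phi(h)-\Phi(-h)$ is analytic near $0$. Let $\sigma_i$ be the image of $\mu_i\otimes\mu_1$ under $(s,t)\mapsto s-t$. By (21),

$$
\Phi(h)=\kappa(D)\sigma_1(h)+\kappa(D)\sigma_2(h)+\int g(t+h)\,d\mu_1(t).
$$

The last term is analytic. The first is even, because $\kappa$ and $\sigma_1$ are even. Near $0$, only pairs $s\le s_0<t$ close to $s_0$ contribute to $\sigma_2$. Its density there is $1_{\{h<0\}}\lambda(h)$, where

$$
\lambda(h)=\int_{s_0}^{s_0-h}\varrho(t)\varrho(t+h)\,dt.
$$

The function $\lambda$ is analytic near $0$. It is odd, since

$$
\lambda(-h)=\int_{s_0}^{s_0+h}\varrho(t)\varrho(t-h)\,dt=\int_{s_0-h}^{s_0}\varrho(t+h)\varrho(t)\,dt=-\lambda(h).
$$

Therefore $\sigma_2$ minus its reflection has the analytic density $\lambda$ in a full neighborhood of $0$. Lemma 2.3(i) proves the claim.

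Being analytic with zero Taylor series, $\Phi(h)-\Phi(-h)$ vanishes near $0$. Hence $\Phi(h)=0$ for small $h>0$. Since $w\ge0$ and $t_0\in\operatorname{supp}\mu_1$, it follows that $w(t_0+h)=0$ for all small $h>0$. This is a contradiction, and the sequence $(t_j)$ can now be chosen inductively.

By (18), $v$ is the sum of a function analytic on $(0,T)$ and of $-H^{-1}(D)\gamma(-D)\mu$, which is smooth by (6). Finally, let $t_j'$ be the largest point of $\operatorname{supp}\mu$ below $t_{2j-1}$, so that $t_{2j}\le t_j'<t_{2j-1}$. The measure $\mu$ vanishes just to the right of $t_j'$, so it has no analytic density near $t_j'$. Thus $z$ is not analytic there, and by Lemma 2.3(i) neither is $v$. □

We turn to the existence of boundary arcs. The following definition records the only property of the slack that we shall use.

**Definition 3.3.** Let $I$ be a bounded open interval, let $m>0$, and let $w\in E$ be nonnegative on $I$. A function $\phi\in E$ is *admissible* if it is nonnegative, has compact support in $I$, and vanishes wherever $w$ does. We write $w\in\mathcal C(I,m)$ if

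$$
\langle w,\phi\rangle_E\le-m\int\phi\,dt\quad\text{for every admissible }\phi.
$$

**Proposition 3.4.** *There exist $B,R_0,\varepsilon_0>0$, independent of $I$ and $m$, with the following property. Put*

$$
R_j=2^jR_0,\qquad d_j=B\sum_{0\le i<j}R_i^{\alpha-1},\qquad I_j=\{t\in I:\operatorname{dist}(t,\partial I)>d_j\}.
$$

*Let $w\in\mathcal C(I,m)$ with $\|w\|_E\le\varepsilon_0m$. Then, for every $j\ge0$ and $t_*\in I_{j+1}$, we have $w(t_*)\le me^{-R_j^\nu}$, and $w$ has a zero in $I$ within distance $R_j^{-1/4}$ of $t_*$.*

**Proof.** Dividing $w$ by $m$, we assume $m=1$. We take $\varepsilon_0\le1$, $R_0\ge R_*$ and $B\ge4/c_0$. The constants $C,c$ below do not depend on these parameters, which will be fixed in the order $B,R_0,\varepsilon_0$.

The functions $f_j=(a_{R_j}-a)(D)w$ are bounded and continuous by (11) and (13). We prove by induction that

$$
f_j\le1-2^{-j-1}\quad\text{on }I_j.\tag{22}
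$$

For $j=0$ this holds once $\varepsilon_0$ is small. Assume (22), and write $R=R_j$. For admissible $\phi$ supported in $I_j$,

$$
\langle w,\phi\rangle_R=\langle w,\phi\rangle_E+\int f_j\phi\,dt\le-2^{-j-1}\int\phi\,dt.\tag{23}
$$

*Step 1: a weighted estimate.* Fix $t_*\in I_{j+1}$ and translate so that $t_*=0$. Let $\rho,\chi$ be as in Lemma 2.6. Put $\delta=BR^{\alpha-1}$, so that $[-\delta,\delta]\subset I_j$ and $\rho\delta=c_0BR^\nu\ge4$. Fix $\eta\in\mathcal G$ with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Set $F=(1-\eta(\cdot/\delta))\chi^2$.

The function $\eta(\cdot/\delta)\chi^2w$ is admissible. Using (14) with $\phi=\chi w$, then (23) and (13), we get

$$
\tfrac12\|\chi w\|_R^2\le\langle w,\chi^2w\rangle_R\le\langle w,Fw\rangle_R\le e^{CR^\nu}\|Fw\|_E.\tag{24}
$$

For $|t|\ge\delta/2$, Cauchy's inequality on a disc of radius $\delta/4$ gives $|(\chi^2)^{(l)}(t)|\le C\,l!\,(4/\delta)^le^{-\rho|t|}$. By Leibniz's rule, $\|F^{(l)}\|_{L^1}\le C(C/\delta)^l\,l!^{3/2}e^{-\rho\delta/2}$. Optimizing in $l$ yields

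$$
|\hat F(\xi)|\le Ce^{-\rho\delta/2}e^{-c(\delta|\xi|)^{2/3}}.
$$

Put $\ell=R^{3\nu/2-1}$, so that $1/R\le\ell\le\min\{\delta,R^{-1/4}\}$. Since $\nu<2/3$, the substitution $\xi=Rs$ gives

$$
\int e^{C|\xi|^\nu-c(\ell|\xi|)^{2/3}}d\xi=R\int e^{R^\nu(C|s|^\nu-c|s|^{2/3})}ds\le e^{C'R^\nu}.\tag{25}
$$

Lemma 2.5, (24) and (25) now give

$$
\|\chi w\|_E\le\|\chi w\|_R\le e^{(C-cB)R^\nu}.\tag{26}
$$

*Step 2: a nearby zero.* Suppose that $w>0$ on $(-\ell,\ell)$, and put $\phi_0=\eta(\cdot/\ell)$. Then $\chi\phi_0$ is admissible and $\int\chi\phi_0\ge c/R$. Also $\|\phi_0\|_R\le e^{CR^\nu}$ by (13) and (25). Since $2^{-j-1}\ge1/R$, inequalities (23), (14) and (26) imply

$$
cR^{-2}\le|\langle w,\chi\phi_0\rangle_R|\le2\|\chi w\|_R\|\phi_0\|_R\le e^{(C-cB)R^\nu}.
$$

For large $B$ this fails for every $R\ge2$. Thus $w$ has a zero in $(-\ell,\ell)$.

*Step 3: the induction step.* By (11), (15) and (26),

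$$
w(t_*)+|f_{j+1}(t_*)-f_j(t_*)|\le e^{(C-cB)R^\nu}\le e^{-R_j^\nu}
$$

if $B$ is large. Fix $B$ accordingly. Then choose $R_0$ so that $e^{-R_j^\nu}\le2^{-j-2}$ for all $j$. This gives (22) for $j+1$, together with the stated bound on $w(t_*)$. □

From now on the data have the form (3). The steady optimal control is $H(0)^{-1}S^\sharp(0)Z(s)$, so

$$
Y(s)=P_1(0)Z(s).
$$

The functional $P_1(0)$ is represented by $A^{-1}1_\omega H(0)^{-1}\gamma(0)\ne0$. In particular, for constant data, the condition $Y>\Psi$ describes a nonempty open half-space of targets.

**Lemma 3.5.** *Let $O\Subset O'\Subset(0,1)$ be open intervals. For large $T$ there is $w_0\in E$, equal to $\psi-z$ on $TO'$, such that $\|w_0\|_E\le C\sqrt T$ and*

$$
\Big|\langle w_0,\phi\rangle_E-\int\phi\,d\mu+a(0)\int(Y-\Psi)(t/T)\,\phi(t)\,dt\Big|\le CT^{-\nu}\|\phi\|_{L^1}\tag{27}
$$

*for every $\phi\in E$ with compact support in $TO$.*

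**Proof.** Take $\eta\in\mathcal G$ supported in $(0,1)$ and equal to $1$ on $O'$. Put $w_0=(\eta\Psi)(\cdot/T)-z$. The norm bound follows from (20) and scaling. By mollification, it suffices to prove (27) for $\phi\in\mathcal G$.

Write $e=(\eta Z)(\cdot/T)+e'$ and multiply the Fourier transform of (19) by $a$. When tested against $\phi$, this gives

$$
a(D)w_0=\mu+a(D)[(\eta\Psi)(\cdot/T)]-(aP_1)(D)[(\eta Z)(\cdot/T)]-(aP_1)(D)e'-(aP_2)(D)(q_1+q_2).
$$

For a symbol $b$ and a scalar or vector valued $F\in\mathcal G$, inequality (4) gives

$$
b(D)[F(\cdot/T)]=b(0)F(\cdot/T)+O(T^{-\nu})\quad\text{uniformly on }\mathbb R.
$$

This applies to $\eta\Psi$ and $\eta Z$, and produces the term containing $Y-\Psi$.

The functions $e',q_1,q_2$ are supported at distance at least $cT$ from $TO$. By (20), $\|e'\|_{L^2}+\|q_1\|_{L^2}\le C\sqrt T$ and $\|q_2\|_{L^1}\le CT$. Lemma 2.3(ii) bounds their contributions by $CT^{-\nu}\|\phi\|_{L^1}$. □

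**Lemma 3.6.** *Suppose that $Y>\Psi$ on $[s_1,s_2]\subset(0,1)$. Then there exist $m>0$, an open interval $O\supset[s_1,s_2]$ and, for large $T$, functions $w\in\mathcal C(TO,m)$ such that $w=\psi-z$ on $TO$ and $\|w\|_E\to0$ as $T\to\infty$.*

**Proof.** Fix an integer $l>1/\alpha$. Choose $m>0$ and open intervals

$$
[s_1,s_2]\subset O_l\Subset\dots\Subset O_0\Subset(0,1)
$$

with $a(0)(Y-\Psi)\ge2m$ on $O_0$. Let $w_0$ be given by Lemma 3.5 for $O_0$. Admissible functions vanish on $\operatorname{supp}\mu$, so (27) shows that $w_0\in\mathcal C(TO_0,2m-CT^{-\nu})$.

Suppose that $i<l$, that $w_i\in\mathcal C(TO_i,2m-CT^{-\nu})$, and that $\|w_i\|_E\le CT^{1/2-i\nu}$. Take $\eta_i\in\mathcal G$ with values in $[0,1]$, supported in $O_i$ and equal to $1$ near $\overline{O_{i+1}}$. Let $X$ be multiplication by $\eta_i(t/T)$, and put $w_{i+1}=Xw_i$.

The function $X^2w_i$ is admissible, so $\langle w_i,X^2w_i\rangle_E\le0$. By Lemma 2.5,

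$$
\|w_{i+1}\|_E^2\le\langle w_i,(X^*-X)w_{i+1}\rangle_E\le CT^{-\nu}\|w_i\|_E\|w_{i+1}\|_E.
$$

Thus $\|w_{i+1}\|_E\le CT^{1/2-(i+1)\nu}$.

The support of $w_i-w_{i+1}$ is at distance at least $cT$ from $TO_{i+1}$. For $\phi\in E$ compactly supported in $TO_{i+1}$, Lemma 2.3(ii) therefore gives $|\langle w_i-w_{i+1},\phi\rangle_E|\le CT^{-\nu}\|\phi\|_{L^1}$. Hence $w_{i+1}\in\mathcal C(TO_{i+1},2m-CT^{-\nu})$, with a larger $C$.

Since $l\nu>1/2$, we may take $w=w_l$ and $O=O_l$. □

**Theorem 3.7.** *Let $0<\alpha<1$ and assume (H1) and (H2). Let the data be as in (3), with $Y>\Psi$ on $[s_1,s_2]$, where $0<s_1<s_2<1$. Then, for all sufficiently large $T$, the optimal state satisfies*

$$
y(x_0,t)=\psi(t)\qquad\text{for every }t\in[s_1T,s_2T].
$$

*The boundary arc containing this interval is entered through infinitely many switchings, as described in Theorem 3.2. If also $Y(s_3)<\Psi(s_3)$ for some $s_3\in(s_2,1)$, then for large $T$ the arc ends before time $T$ and is left in the same way.*

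**Proof.** For large $T$, the function $w$ of Lemma 3.6 satisfies the hypotheses of Proposition 3.4 with $I=TO$. Since $\alpha<1$, the sequence $(d_j)$ is bounded. Hence, for large $T$, the interval $[s_1T,s_2T]$ lies in every $I_j$. On this interval $0\le w\le me^{-R_j^\nu}$ for all $j$, so $w=0$. Theorem 3.2 applies at the left endpoint of the arc.

For the last claim, choose intervals $O\Subset O'\Subset(s_2,1)$ around $s_3$ on which $Y-\Psi\le-c$. If the arc reached $T$, the function $w_0$ of Lemma 3.5 would vanish on $TO'$. For $\phi\in E$ compactly supported in $TO$, Lemma 2.3(ii) would give $|\langle w_0,\phi\rangle_E|\le CT^{-\nu}\|\phi\|_{L^1}$. For large $T$ and nonzero $\phi\ge0$, (27) would then imply $\int\phi\,d\mu<0$, which is impossible. So Theorem 3.2 applies at the right endpoint too. □

**Theorem 3.8.** *Let $\alpha=1$, and keep the other hypotheses of Theorem 3.7. There is $c>0$ such that, for all sufficiently large $T$:*

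*(i) $0\le\psi(t)-y(x_0,t)\le\exp(-e^{cT})$ on $[s_1T,s_2T]$;*

*(ii) every point of $[s_1T,s_2T]$ is within distance $e^{-cT}$ of the active set;*

*(iii) the active set has at least $e^{cT}$ connected components, possibly infinitely many.*

**Proof.** Apply Proposition 3.4 to the function of Lemma 3.6. Now $d_j=Bj$, so $[s_1T,s_2T]\subset I_{j+1}$ for some $j\ge c'T$. Since $R_j=2^jR_0$, this gives (i) and (ii). If there is a boundary arc, Theorem 3.2 gives infinitely many components near its left endpoint. Otherwise every component is a point, and (iii) follows from (ii). □

In one dimension the results also cover a pointwise constraint on a whole protected zone.

**Corollary 3.9.** *Let $\Omega=(0,1)$, let $\omega$ be an open subinterval with $\sup\omega<x_0$, and let $\psi>0$ be constant. Then Theorems 3.2, 3.7 and 3.8 remain valid, under their respective hypotheses, when the constraint in (2) is replaced by $y\le\psi$ on $[x_0,1]\times[0,T]$.*

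**Proof.** For $x\ge x_0$, the Laplace transform of $y(x,\cdot)$ is that of $y(x_0,\cdot)$ multiplied by

$$
\frac{\sinh(p^\nu(1-x))}{\sinh(p^\nu(1-x_0))}.
$$

For $\alpha=1$, the maximum principle shows that this factor is the Laplace transform of a nonnegative measure of mass at most $1$. Composition with the Bernstein function $p^\alpha$ preserves that property. The two constraints therefore define the same feasible controls. □

## 4. Concluding remarks

Analyticity cannot be replaced by smoothness in Theorem 3.2. Take a target for which the unconstrained optimal value $y(x_0,t)$ is positive on some $[t_1,t_2]\subset(0,T)$. Add $\varepsilon\int_{t_1}^{t_2}y(x_0,t)\,dt$ to the cost and minimize without constraint. For small $\varepsilon>0$, the resulting function $z=y(x_0,\cdot)$ is still positive on $[t_1,t_2]$. Choose a smooth positive $\psi\ge z$ that equals $z$ exactly on this interval. The same control solves (2), and its active set is $[t_1,t_2]$.

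We have not proved that the contacts near a junction are isolated points, nor determined how fast they accumulate. We also do not know whether boundary arcs occur under the hypotheses of Theorem 3.8. The series $\sum_jR_j^{\alpha-1}$ diverges at $\alpha=1$, which suggests, but does not prove, that they typically do not. Constraints on general regions in dimension $n\ge2$, where the contact point may move, also remain open.
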